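\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oigap}{\mathrm{OIGap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Defensive Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask whether an online generative model of tokens can remain outcome indistinguishable once it is fed its own outputs. At each of $T$ positions of an arbitrary text, the model is run for $H$ steps, and tests from a reproducing kernel Hilbert space compare this rollout with the true continuation. Next-token guarantees can fail already at $H=2$. We construct a randomly seeded autoregressive model whose error is $O(\sqrt{HT})$, which is optimal. It runs in time $\poly(T,d^H)$ over $d$ tokens, and in time $\poly(T,H,d)$ whenever the tests can be maximized efficiently. The construction rests on a symmetric zero-sum game between two texts that stops at their first disagreement. We also show that its randomness is needed for computational reasons. Models that choose tokens deterministically with polynomially many queries to the tests have optimal error $\Theta(\sqrt T)$ for one token, but $\Theta(T/\log T)$ for two.
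\end{abstract}

\section{Introduction}

Outcome indistinguishability (OI) accepts a generative model if no test in a given class can tell its samples from the data \cite{oi}. Farina and Perdomo \cite{fp} showed that this standard can be met online, efficiently, and with no assumptions on the data. Their first example is language. On any text, their Defensive Generation algorithm produces next tokens that pass every test in a reproducing kernel Hilbert space (RKHS), with total error $O(\sqrt T)$.

A language model, however, is used by appending its output to the prompt and calling it again. The second call is typically made on a string that never occurs in the data, so the model gets no feedback on it. The model also cannot set such strings aside for special treatment, because it is not told where the real text ended. This leads to our question.

\begin{quote}
\emph{Is there an efficient next-token model whose own multi-token continuations are outcome indistinguishable from those of an arbitrary text?}
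\end{quote}

We show that there is, and that it attains the best rate available to any forecaster of $H$ tokens, autoregressive or not. The model writes a random draft of the entire remaining text and recites it until the input contradicts it. Choosing the draft turns out to be a symmetric zero-sum game. Symmetry gives a strategy that does not lose, and sparsity lets us compute it although the game has exponentially many actions.

Section~\ref{sec:contrib} states the results, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:overview} explains the ideas.

\subsection{Overview of Contributions}\label{sec:contrib}

Fix a vocabulary $\cY=[d]$, a rollout length $H$ and a number of rounds $T$, and let $N=T+H-1$. A \emph{model} is a function $\pi$ from strings of length less than $N$ to tokens. Its \emph{rollout} $\pi^H(x)$ is the string $w\in\cY^H$ with $w_j=\pi(xw_{<j})$. A \emph{seeded model} $\pi_\omega$ also depends on a random seed $\omega$, drawn once at the start. It keeps no other state between calls. Any next-token sampler takes this form once its random numbers are fixed.

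Nature writes a text $y\in\cY^N$. In round $t\le T$, the model produces the rollout $\pi_\omega^H(y_{<t})$. When choosing $y_t$, Nature may use the rollouts of rounds up to $t-2H+1$, and has no other information about the seed. This covers every fixed text. For $H=1$ it is the usual adaptive adversary, who sees all earlier predictions.

\begin{definition}
A test is a real function $f$ on strings. Its rollout gap is
\[
\oigap_T(f)=\bigg|\sum_{t=1}^T f(y_{\le t+H-1})-\sum_{t=1}^T f\big(y_{<t}\,\pi^H_\omega(y_{<t})\big)\bigg|.
\]
For an RKHS $\cF$ of tests, $\oigap_T$ is the supremum of $\oigap_T(f)$ over $\|f\|_\cF\le1$.
\end{definition}

A test thus reads the whole prompt together with $H$ further tokens, which are either real or generated. Throughout, $\cF$ has kernel $k$ and feature map $\Psi(x)=k(\cdot,x)$, with $k(x,x)\le G$.

\begin{theorem}[Informal]
For every kernel there is a seeded model with $\E[\oigap_T]\le4\sqrt{GHT}$. It can be evaluated in time $\poly(T,d^H)$, and in time $\poly(T,H,d)$ given an oracle that maximizes tests over continuations. Moreover:
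\begin{enumerate}
\item \underline{Several lengths.} One model serves all lengths $1,2,4,\dots,H$, each at its own optimal rate up to a factor $O(\sqrt{\log 2H})$.
\item \underline{Side-by-side tests.} The bound extends, in time $\poly(T,d^H)$, to tests that are shown both continuations and must say which is real.
\end{enumerate}
\end{theorem}

The rate is optimal up to the factor $4$, and without an oracle an exponential dependence on $H$ is unavoidable (Proposition~\ref{prop:opt}). For $H=1$, error $O(\sqrt T)$ needs no seed. This changes with the second token.

\begin{theorem}[Informal]
Let $H=2$ and $d=4$. The best worst-case error of an unseeded model that makes $\poly(T)$ queries to the tests is $\Theta(T/\log T)$, even for a single test. If the test is given as a circuit, error $O(T^{1-c})$ in deterministic polynomial time implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\end{theorem}

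This lower bound applies, for instance, to greedy decoding of any deterministic online learner.

\paragraph{Scope.} As in the language example of \cite{fp}, our tests see tokens and do not see next-token probabilities. Our running time is a polynomial of high degree, which we have not optimized. The second theorem concerns models that output tokens. We leave open whether an efficient unseeded model that outputs \emph{distributions} can achieve $O(\sqrt T)$ on every text.

\subsection{Example Applications}\label{sec:examples}

\paragraph{A Failure of Next-Token Indistinguishability.} Consider the model that predicts whatever followed the current token at its previous occurrence. Its errors in each context telescope to $e_b-e_{b_0}$, where $b$ is the latest follower and $b_0$ is the initial guess. Its next prediction $b$ maximizes this vector, so the model is an exact instance of Defensive Generation, with the previous token as its feature. On every text, its one-step predictions reproduce every bigram count to within one.

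Now repeat the string $1\,2\,3\,4\,2\,5\,1\,4$. After the first period, the model predicts $2$ only after the seventh and eighth tokens of a period. At both times, the latest follower of $2$ is $5$. Its two-token rollouts therefore never equal $2\,3$, although one eighth of the true continuations do.

\paragraph{Probes of a Frozen Network.} Let $\Psi(x)$ be any embedding of strings in the unit ball, such as the normalized last layer of a Transformer. Our model guarantees
\[
\E\,\bigg\|\frac1T\sum_{t=1}^T\Psi(y_{\le t+H-1})-\frac1T\sum_{t=1}^T\Psi\big(y_{<t}\,\pi_\omega^H(y_{<t})\big)\bigg\|\le4\sqrt{\frac HT}.
\]
The embedding is used as a black box. For a fixed vocabulary, the running time is polynomial up to $H=O(\log T)$.

\paragraph{Long Passages.} Suppose that the tests correlate arbitrary features of the prompt with the $n$-gram frequencies of the continuation. Then the model runs in time $\poly(T,H,d^n)$, and its average error vanishes for all lengths $H=o(T)$. See Section~\ref{sec:long}.

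\subsection{Related Work}

OI was introduced in \cite{oi} and extended to non-binary outcomes in \cite{bb}. The online kernel algorithms of \cite{kernel,fp} descend from defensive forecasting \cite{vts} and approachability \cite{blackwell}, and we use the same squared-norm potential. One can forecast $H$ tokens by treating them as a single outcome that arrives late, a setting handled in \cite{fp2}. The forecasts of successive rounds are then unrelated, and need not be rollouts of one model. The rate $\sqrt{HT}$ is the familiar one for delayed feedback \cite{wo}.

The closest work is that of Cao and Vempala \cite{cv}, whose next-$k$-token distinguishers are the distributional form of our tests. They show that minimizing log loss over recurrent networks yields a model that fools bounded distinguishers on the training distribution. That model has polynomial size, but each boosting step multiplies its evaluation time, which gives a bound exponential in $1/\eps$ for average error $\eps$. We work with a single arbitrary text and obtain the optimal rate, in time polynomial in $1/\eps$ and, given the oracle, in $H$. Unlike them, we make no claim about log loss. The mismatch between training on real prefixes and running on generated ones is known as exposure bias \cite{ranzato}.

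Drawing a whole model at random in order to pass a test goes back to the minimax argument of Sandroni \cite{sandroni}. That argument is not efficient, and Fortnow and Vohra \cite{fv} showed that passing a general test can be computationally hard. Symmetric games also underlie self-play methods for learning from preferences \cite{swamy}. We solve our game as an expected variational inequality (EVI) \cite{evi}, by online gradient ascent \cite{zinkevich} with Frank--Wolfe projections, in the manner of \cite{lz}. These tools are standard. Our contribution is the reduction from rollouts to a game that they can solve.

\section{Technical Overview}\label{sec:overview}

A defensive forecaster collects its past errors into one test $g$. It then acts so that, whatever Nature does, the real outcome scores no higher under $g$ than the generated one. For $H=1$ it suffices to output a token $b$ maximizing $g(y_{<t}b)$.

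For $H=2$, one would like to output the best pair $bb'$. But if Nature writes $b$, the next rollout must begin with $b'$, which may be a poor start for the next pair. Each choice depends on the model's own later choices, in every branch. Backward induction resolves this dependence in time $d^N$. Cutting the text into blocks of length $L$ reduces the time to about $d^L$, but spoils $H-1$ rounds per block. In polynomial time, this gives error of order $T/\log T$.

We use a different way to end the dependence. If the model would output $b$ and Nature writes something else, then no earlier rollout passes through the new prefix. At that moment the model is free to start over. So we let it commit to a complete draft $a$, and replace the draft only when it is contradicted. The draft is responsible for the rounds $t$ in which $a_{<t}=y_{<t}$. This condition treats $a$ and $y$ alike, and so the total advantage of $y$ over $a$ changes sign when the two are exchanged. The game between them has value zero.

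To solve the game, we observe that a short list of drafts constrains only the prefixes it contains. Once a text has left those prefixes, only its next $H-1$ tokens affect its payoff. Best responses are therefore cheap. We embed the game in a Euclidean ball of small radius, where a method with dimension-free guarantees needs only polynomially many of them.

\section{Efficiently Solving the Drafting Game}\label{sec:game}

Fix a round $s\le T$, a prefix $h\in\cY^{s-1}$ and a test $g$ with $|g|\le B$. A \emph{draft} is a string in $\cY^N$ that extends $h$. Let $\cA$ be the set of drafts, write $g_t(a)=g(a_{\le t+H-1})$, and define
\begin{equation}\label{eq:game}
M(y,a)=\sum_{t=s}^T 1\{y_{<t}=a_{<t}\}\,\big(g_t(y)-g_t(a)\big),\qquad y,a\in\cA .
\end{equation}
We seek a distribution $\cD$ over drafts such that
\begin{equation}\label{eq:safe}
\E_{a\sim\cD}\,M(y,a)\le\eps\qquad\forall y\in\cA.
\end{equation}
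Since $M(y,a)=-M(a,y)$, the minimax theorem provides one even for $\eps=0$. To compute it, we access $g$ as follows.

\begin{definition}
A completion oracle for $g$ takes a string $x$ and reals $c_1,\dots,c_{H-1}$. It deterministically returns a string $w\in\cY^{H-1}$ maximizing $\sum_{j=1}^{H-1}c_j\,g(xw_{\le j})$.
\end{definition}

This oracle plays the part of the oracle for the moment set in \cite{fp}. Enumeration implements it with at most $Hd^{H-1}$ evaluations of $g$.

\paragraph{The Game as an EVI.} Let the vectors $\mathbf e_v$, indexed by strings, be orthonormal. Put
\[
\alpha(a)=\sum_{t=s}^T\mathbf e_{a_{<t}},\qquad
\beta(a)=\sum_{t=s}^T\frac{g_t(a)}B\,\mathbf e_{a_{<t}},\qquad
z(a)=\frac{(\alpha(a),\beta(a))}{\sqrt{2T}} .
\]
Then $\|z(a)\|\le1$. The map $J(\alpha,\beta)=(-\beta,\alpha)$ is a skew-symmetric isometry, and
\begin{equation}\label{eq:embed}
M(y,a)=B\big(\ip{\beta(y)}{\alpha(a)}-\ip{\alpha(y)}{\beta(a)}\big)=2TB\,\ip{z(y)}{Jz(a)} .
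\end{equation}
Because $\ip p{Jp}=0$, condition \eqref{eq:safe} is an EVI for the operator $J$ on the convex hull of $z(\cA)$. The dimension is exponential, so solvers whose cost is polynomial in the dimension do not apply. However, each $z(a)$ has at most $2T$ nonzero coordinates, and $J$ preserves sparsity. In Appendix~\ref{app:solver} we use this to prove the following.

\begin{proposition}\label{prop:solver}
For $0<\eps\le B$, a deterministic algorithm finds a distribution $\cD$ satisfying \eqref{eq:safe}, supported on $O((TB/\eps)^4)$ drafts. It uses $\poly(T,H,d,B/\eps)$ arithmetic operations, evaluations of $g$ and calls to a completion oracle.
\end{proposition}

\section{Online Outcome Indistinguishable Rollouts}\label{sec:main}

\begin{algorithm}[t]
\caption{Defensive Drafting: evaluating $\pi_\omega(x)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a string $x$ and a seed $\omega=(\omega_1,\dots,\omega_T)$ of independent uniform numbers in $[0,1]$
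\For{$s=1,\dots,\min\{|x|+1,T\}$}
\If{$s>1$ and $x_{s-1}=a^{(s-1)}_{s-1}$}
\State Keep the draft: $a^{(s)}=a^{(s-1)}$
\Else
\State Set $S_s=\sum_{1\le u\le s-H}\big(\Psi(x_{\le u+H-1})-\Psi(a^{(u)}_{\le u+H-1})\big)$
\State Find $\cD_s$ satisfying \eqref{eq:safe} for $h=x_{<s}$, $g=\ip{S_s}{\Psi(\cdot)}$ and $\eps=G$
\State Use $\omega_s$ to draw a new draft $a^{(s)}\sim\cD_s$
\EndIf
\EndFor
\State \textbf{Return} token number $|x|+1$ of the last draft
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Description.} Algorithm~\ref{alg} reads its input from left to right and treats every token as real. Whenever a token contradicts the current draft, it sums the errors of the rounds whose $H$ tokens are known, and draws a draft that defends against this sum. Its own outputs never contradict the draft. Hence
\begin{equation}\label{eq:recite}
y_{<t}\,\pi_\omega^H(y_{<t})=a^{(t)}_{\le t+H-1}\qquad\text{for all }t\le T,
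\end{equation}
where $a^{(t)}$ is computed from $y_{<t}$ and $\omega_{\le t}$.

\begin{theorem}\label{thm:main}
For every strategy of Nature, Defensive Drafting satisfies
\[
\E\big[\oigap_T^2\big]\le16\,GHT .
\]
One evaluation uses $\poly(T,H,d)$ arithmetic operations, kernel evaluations and calls to a completion oracle for linear combinations of the functions $k(\cdot,x)$. Without an oracle, $\poly(T,d^H)$ operations and kernel evaluations suffice.
\end{theorem}

\begin{proof}
The running time follows from Proposition~\ref{prop:solver} with $B=2GT$. For the error, let
\[
e_t=\Psi(y_{\le t+H-1})-\Psi(a^{(t)}_{\le t+H-1}),\qquad \|e_t\|\le2\sqrt G .
\]
By \eqref{eq:recite} and the reproducing property, $\oigap_T=\|\sum_te_t\|$.

\emph{Step 1: a bound for every run.} Let $R$ be the set of rounds in which a new draft is drawn. The draft of $s\in R$ is in force in exactly those rounds $t\ge s$ with $y_{<t}=a^{(s)}_{<t}$. Call them the \emph{epoch} of $s$. If $M_s$ is the game solved in round $s$, then
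\[
\sum_{t\text{ in the epoch of }s}\ip{S_s}{e_t}=M_s(y,a^{(s)}).
\]
Fix $t$ in this epoch. For $s\le u\le t-H$, the draft agrees with $y$ through position $u+H-1$, so $e_u=0$. The difference $\sum_{u<t}e_u-S_s$ therefore has at most $2(H-1)$ nonzero terms, namely those with $s-H<u<s$ or $t-H<u<t$. Thus
\[
\|e_t\|^2+2\Big\langle\sum_{u<t}e_u,e_t\Big\rangle\le4G+16(H-1)G+2\ip{S_s}{e_t}.
\]
Summing over all rounds gives
\begin{equation}\label{eq:path}
\Big\|\sum_{t=1}^Te_t\Big\|^2\le(16H-12)\,GT+2\sum_{s\in R}M_s(y,a^{(s)}).
\end{equation}

\emph{Step 2: each game costs at most $\eps$.} Fix $s$, and condition on $\omega_{<s}$ and on Nature's randomness. This determines $y_{<s}$, the rollouts before round $s$, and whether $s\in R$. Suppose that $s\in R$. Then $M_s$ and $\cD_s$ are determined too, and $a=a^{(s)}$ has law $\cD_s$. If the text is fixed in advance, \eqref{eq:safe} immediately gives $\E M_s(y,a)\le\eps$.

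In general, let $y^\circ$ be the extension of $y_{<s}$ that Nature would write if every rollout from round $s$ on were correct. That is, we obtain $y^\circ_t$ by showing Nature the rollout $y^\circ_u\cdots y^\circ_{u+H-1}$ for each $s\le u\le t-2H+1$. These tokens precede position $t$, so $y^\circ$ is well defined, and it does not depend on $a$.

Let $\rho$ be the first position at which $a$ and $y^\circ$ differ, or $\infty$ if there is none. We claim that $y_t=y^\circ_t$ for all $t\le\min\{\rho+H-1,N\}$. Assume this before position $t$. Each round $u\ge s$ visible to Nature has $u\le\rho-H$. Its rollout comes from $a$ and ends before position $\rho$, so it equals $y^\circ_u\cdots y^\circ_{u+H-1}$. Nature therefore writes $y^\circ_t$, which proves the claim. Only rounds $t\le\rho$ contribute to \eqref{eq:game}, and they read no position beyond $\rho+H-1$. Hence $M_s(y,a)=M_s(y^\circ,a)$, whose conditional expectation is at most $\eps=G$.

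Taking expectations in \eqref{eq:path} gives $\E[\oigap_T^2]\le(16H-10)\,GT$.
\end{proof}

\subsection{Long Rollouts}\label{sec:long}

Let $\Phi$ be any efficiently computable embedding of prompts in the unit ball. For $w\in\cY^H$ and $n\le H$, let $\nu(w)$ be the empirical distribution of the $n$-grams of $w$. Define $\Psi(xw)=\Phi(x)\otimes\nu(w)$, and let $\Psi$ vanish on strings shorter than $H$.

\begin{corollary}
For these features, Defensive Drafting runs in time $\poly(T,H,d^n)$ and guarantees
\[
\E\,\bigg\|\sum_{t=1}^T\Phi(y_{<t})\,\Big(\nu(y_t\cdots y_{t+H-1})-\nu\big(\pi_\omega^H(y_{<t})\big)\Big)^{\!\top}\bigg\|_F\le4\sqrt{HT}.
\]
\end{corollary}

\begin{proof}
In a completion query, each string $xw_{\le j}$ has $j<H$. Its prompt is thus a prefix of $x$, and $\Phi$ does not depend on $w$. The objective is a sum over positions of known weights on $n$-grams. Dynamic programming over the last $n-1$ tokens maximizes it.
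\end{proof}

\subsection{Rollouts of Several Lengths}

The drafts run to the end of the text, so one model can serve many lengths. Let $\Lambda\subseteq[H]$. For each $\ell\in\Lambda$, take a feature map $\Psi^\ell$ with $\|\Psi^\ell\|^2\le G$, and let $\oigap_T^\ell$ be its gap for rollouts of length $\ell$.

\begin{corollary}
There is a single seeded model with
\[
\E\,\max_{\ell\in\Lambda}\frac{\oigap_T^\ell}{\sqrt\ell}\le4\sqrt{|\Lambda|\,GT}.
\]
It runs in time $\poly(T,d^H)$, or $\poly(T,H,d^n)$ for features as in Section~\ref{sec:long}.
\end{corollary}

\begin{proof}
Define $S_s^\ell$ as in Algorithm~\ref{alg}, with $\ell$ and $\Psi^\ell$ in place of $H$ and $\Psi$. Draw drafts using
\[
g_t(a)=\sum_{\ell\in\Lambda}\frac1\ell\,\ip{S_s^\ell}{\Psi^\ell(a_{\le t+\ell-1})},\qquad\eps=G/H .
\]
Both implementations of the completion oracle apply to this sum. Inequality \eqref{eq:path} holds for each $\ell$ with its own game, however the drafts are chosen. Divide it by $\ell$ and add over $\Lambda$. The games add up to the one we solve, so Step 2 gives
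\[
\E\sum_{\ell\in\Lambda}\frac{(\oigap_T^\ell)^2}\ell\le\sum_{\ell\in\Lambda}\Big(16-\frac{12}\ell\Big)GT+\frac{2GT}H\le16\,|\Lambda|\,GT.\qedhere
\]
\end{proof}

\subsection{Side-by-Side Tests}

Now let $\cF$ be an RKHS of functions of \emph{pairs} of strings, with $\|\Psi(x,x')\|^2\le G$. Write $r_t=y_{\le t+H-1}$ for the real string of round $t$, and $\tilde r_t=y_{<t}\,\pi_\omega^H(y_{<t})$ for the generated one.

\begin{corollary}\label{cor:judge}
There is a seeded model, running in time $\poly(T,d^H)$, with
\[
\E\sup_{\|f\|_\cF\le1}\bigg|\sum_{t=1}^T\big(f(r_t,\tilde r_t)-f(\tilde r_t,r_t)\big)\bigg|\le4\sqrt{GHT}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:judge}. To interpret the bound, let $f(x,x')$ be the probability that a judge declares $x$ to be the real string. Shown the two strings in random order, the judge has expected success rate at most $\frac12+2\|f\|_\cF\sqrt{GH/T}$.

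\section{Lower Bounds}

We first record that neither the rate nor the exponential cost of general tests comes from our method.

\begin{proposition}\label{prop:opt}
\begin{enumerate}
\item If $H$ divides $T$, there is a kernel on binary strings such that every seeded model has $\E[\oigap_T]\ge\sqrt{GHT}$ on some fixed text. The same holds for any method that forecasts $H$ tokens from $y_{<t}$.
\item Let $H$ be even. If a seeded model makes at most $Q$ queries to the test per evaluation, then some $\{0,1\}$-valued test and some fixed text give $\E[\oigap_T(f)]\ge T\big(1-(HQ+1)d^{-H/2}\big)$.
\end{enumerate}
\end{proposition}

We next remove the seed. A single test $f$ with values in $[-1,1]$ lies in the unit ball for the kernel $f(x)f(x')$. For $H=2$, Theorem~\ref{thm:main} thus gives it expected gap $O(\sqrt T)$ in polynomial time.

\begin{theorem}\label{thm:seed}
Let $H=2$, and consider unseeded models and a single test $f$ with values in $[-1,1]$.
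\begin{enumerate}
\item Let $d=4$. If $\pi(x)$ is computed deterministically with at most $Q\ge1$ queries to $f$, then some test and some text give
\[
\oigap_T(f)\ge\bigg\lfloor\frac T{\lceil\log_2(3QT+1)\rceil}\bigg\rfloor .
\]
\item Let $d=3$ and $c>0$. Suppose that $\pi(x)$ is computed in deterministic polynomial time from $x$, $1^T$ and a circuit for $f$. If $\oigap_T(f)=O(T^{1-c})$ uniformly over tests and texts, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\end{enumerate}
\end{theorem}

For polynomial $Q$, the first bound is matched by backward induction on blocks.

\begin{proposition}\label{prop:blocks}
For every kernel and every $L\ge1$, there is an unseeded model, running in time $d^L\poly(N,L)$, such that every text has $\oigap_T\le2\sqrt G\,\big(L\sqrt m+(H-1)m\big)$, where $m=\lceil N/L\rceil$.
\end{proposition}

For fixed $d$, $H$ and $G$, the choice $L=\lceil\log T\rceil$ gives error $O(T/\log T)$ in polynomial time. The choice $L=\lceil T^{1/3}\rceil$ gives $O(T^{2/3})$, so the obstacle in Theorem~\ref{thm:seed} is computational. All three results are proved in Appendix~\ref{app:lower}.

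\appendix

\section{The Drafting Game}

\subsection{Proof of Proposition~\ref{prop:solver}}\label{app:solver}

\begin{lemma}\label{lem:fw}
Let $\cZ$ be a finite subset of a Euclidean space and $J$ a skew-symmetric map, with $\|z\|\le1$ and $\|Jz\|\le1$ on $\cZ$. For $\delta\in(0,1]$, using $O(\delta^{-4})$ linear maximizations over $\cZ$, one can find a convex combination $\bar p$ of $O(\delta^{-4})$ points of $\cZ$ such that $\ip z{J\bar p}\le2\delta$ for all $z\in\cZ$. Every objective lies in the span of the points found earlier and their images under $J$.
\end{lemma}

\begin{proof}
Start from any $p_1\in\cZ$ and let $K=\lceil4/\delta^2\rceil$. Given $p_i$, put $q=p_i+\delta Jp_i$ and $p=p_i$. Repeatedly find $z\in\cZ$ maximizing $\ip{q-p}{z-p}$. If the maximum exceeds $\delta^2$, replace $p$ by $p+\frac{\delta^2}4(z-p)$. Otherwise stop, and set $p_{i+1}=p$.

Since $\|z-p\|\le2$, each replacement lowers $\|q-p\|^2$ by at least $\delta^4/2-\delta^4/4$. This quantity starts at $\delta^2$ or less, so there are at most $4/\delta^2$ replacements. For every $z\in\cZ$, the stopping rule and $\ip{p_i}{Jp_i}=0$ give
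\[
\|p_{i+1}-z\|^2\le\|q-z\|^2+2\delta^2\le\|p_i-z\|^2-2\delta\ip z{Jp_i}+3\delta^2 .
\]
Sum over $i\le K$. The average $\bar p$ of $p_1,\dots,p_K$ satisfies $\ip z{J\bar p}\le\frac2{\delta K}+\frac{3\delta}2\le2\delta$.
\end{proof}

Apply the lemma to $\cZ=z(\cA)$ with $\delta=\eps/(4TB)$. By \eqref{eq:embed}, the coefficients of $\bar p$ form a distribution satisfying \eqref{eq:safe}. It remains to carry out the linear maximizations.

Let $V$ be the set of prefixes $a_{<t}$, for $s\le t\le T$, of the drafts found so far. Then $|V|=O(T\delta^{-4})$, and all vectors in the algorithm are supported on coordinates indexed by $V$. Each objective therefore has the form
\[
a\mapsto\sum_{t=s}^T\big(\lambda(a_{<t})+\kappa(a_{<t})\,g_t(a)\big),
\]
where $\lambda$ and $\kappa$ are known and vanish outside $V$.

Every draft $a$ has a shortest prefix $x$ that extends $h$ and is not in $V$. This prefix is an element of $V$ followed by one token. So $|x|\le T$, and there are at most $d|V|$ candidates for $x$. Fix one. Terms with $t>|x|$ vanish. The remaining values of $\lambda$ and $\kappa$ are determined by $x$, as is $g_t(a)$ whenever $t+H-1\le|x|$. If $w$ denotes the $H-1$ tokens after $x$, the objective is a known constant plus
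\[
\sum_{j=1}^{H-1}c_j\,g(xw_{\le j}).
\]
Here $c_j=\kappa(x_{<t})$ for $t=|x|+j-H+1$ if $t\ge s$, and $c_j=0$ otherwise. One oracle call maximizes this sum. We pad $xw$ arbitrarily to length $N$ and keep the best draft over all candidates $x$. \qed

\subsection{Proof of Corollary~\ref{cor:judge}}\label{app:judge}

Run Algorithm~\ref{alg} with the errors $e_t=\Psi(r_t,\tilde r_t)-\Psi(\tilde r_t,r_t)$ and $S_s=\sum_{u\le s-H}e_u$. Now $g=\ip{S_s}{\Psi(\cdot,\cdot)}$ has two arguments, and $|g|\le B=2GT$. Define a matrix $A$ indexed by strings. If $x$ and $x'$ have the same length and agree outside their last $H$ tokens, let $A(x,x')=g(x,x')-g(x',x)$. Otherwise let $A(x,x')=0$. Use the game
\[
M(y,a)=\sum_{t=s}^TA(y_{\le t+H-1},a_{\le t+H-1}).
\]
Term $t$ vanishes unless $y_{<t}=a_{<t}$, and it reads only the first $t+H-1$ tokens. Also $\|e_t\|\le2\sqrt G$, and $e_t=0$ when the rollout is correct. Both steps in the proof of Theorem~\ref{thm:main} therefore apply unchanged.

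To solve the game, take $z(a)=T^{-1/2}\sum_{t=s}^T\mathbf e_{a_{\le t+H-1}}$ and $J=A/(2Bd^{H/2})$. For each $t$, the vector $Az(a)$ has at most $d^H$ nonzero entries, each of size at most $2B/\sqrt T$. Hence $\|z(a)\|\le1$ and $\|Jz(a)\|\le1$. Since $M(y,a)=2BTd^{H/2}\ip{z(y)}{Jz(a)}$, Lemma~\ref{lem:fw} applies with $\delta=\eps/(4BTd^{H/2})$. Each objective assigns weights to $\poly(T,d^H)$ explicit strings and sums them over the prefixes of $a$. Maximizing it is a heaviest-path computation in the prefix tree of these strings, where paths may also leave the tree. \qed

\section{Lower Bounds and Unseeded Models}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:opt}}

In both parts we use a random instance, and a fixed one follows by averaging.

\paragraph{Part 1.} This is the repetition argument for delayed feedback \cite{wo}. Let $\cY=\{\pm1\}$ and $m=T/H$. For $b=1,\dots,m$, fill positions $bH,\dots,bH+H-1$ with one uniform sign $\xi_b$, independently over $b$. Fill the first $H-1$ positions with $1$. Let $\Psi(x)$ be $\sqrt G$ times the last token of $x$, placed in coordinate $\lfloor|x|/H\rfloor$.

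Coordinate $b$ of the total error comes from the rounds $(b-1)H<t\le bH$, whose prompts do not contain $\xi_b$. It equals $\sqrt G(H\xi_b-q_b)$ with $q_b$ independent of $\xi_b$, so its expected absolute value is at least $\sqrt GH$. The inequality $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt m$ gives $\E[\oigap_T]\ge H\sqrt{Gm}=\sqrt{GHT}$.

\paragraph{Part 2.} Let $y$ be uniform, and split the positions into consecutive blocks of length $H/2$. Let $f(x)=1$ if $x$ agrees with $y$ on the first block contained in its last $H$ positions, and $f(x)=0$ otherwise. Real continuations always pass. In round $t$, the relevant block of $y$ is independent of the prompt, the seed and the other blocks. Each query checks at most one guess for it, and a rollout makes at most $HQ$ queries. So the rollout passes with probability at most $(HQ+1)d^{-H/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:seed}}

Let $u$ be a function on strings that vanishes on strings of length at most one, and whose range lies in an interval of length one. We use the test $f(xb)=u(xb)-u(x)$. Put $U(x)=u(x\pi(x))$.

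On the real text, the sum of the tests telescopes to $u(y_{\le T+1})$. On the rollout from $x$, the test equals $U(x\pi(x))-U(x)$. We let Nature end the text with $y_{T+1}=\pi(y_{\le T})$. Then $u(y_{\le T+1})=U(y_{\le T})$, and since $U$ vanishes on the empty string,
\begin{equation}\label{eq:gain}
\oigap_T(f)\ge\sum_{t=1}^T\Big(U(y_{\le t})-U\big(y_{<t}\,\pi(y_{<t})\big)\Big).
\end{equation}
Call term $t$ Nature's \emph{gain}. Copying the model's token gains zero. We split the rounds into episodes of length $n$, and Nature copies the model in any leftover rounds. Within an episode, we omit the earlier episodes from the notation.

\paragraph{Part 1.} View $[4]^{\le n}$ as a tree. Call a $\{0,1\}$-labeling $\chi$ \emph{valid} if every internal node $v$ has exactly one child $v\,i(v)$ labeled $1$, and $\chi(v)=1\{i(v)\le2\}$. Each episode has its own valid labeling. For a nonempty string $x$, let $u(xb)$ be the label of the leaf just reached if $x$ ends an episode, and let $u(xb)=1\{b\le2\}$ otherwise. Then $U(v)=\chi(v)$ at leaves, and $U(v)=1\{\pi(v)\le2\}$ at internal nodes below the root. For $n\ge2$, a query to $f$ reads at most one leaf label.

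Call an internal node $v$ \emph{wrong} if $\pi(v)\ne i(v)$. Any node below the root with $U(v)\ne\chi(v)$ is internal and wrong. We claim that Nature can gain $1$ in any episode whose root is wrong. At a wrong node $v$, let $a=\pi(v)$ and $i=i(v)$, so that $\chi(va)=0$ and $\chi(vi)=1$.
\begin{itemize}
\item If $U(va)=1$, Nature writes $a$. It gains $0$ and reaches a wrong node.
\item If $U(va)=U(vi)=0$, Nature writes $i$. It gains $0$ and reaches a wrong node.
\item If $U(va)=0$ and $U(vi)=1$, Nature writes $i$ and gains $1$. It then copies the model until the episode ends.
\end{itemize}
Leaves are not wrong, so the third case eventually occurs.

Next, in a tree of height $r$, an adversary can answer fewer than $2^r$ leaf queries so that both root labels remain possible. This is trivial for $r=0$. For $r>0$, run the adversary of height $r-1$ in each of the four subtrees. When a subtree is about to receive query number $2^{r-1}$, fix a valid labeling of it that agrees with the earlier answers and has root label $0$. This happens to at most one subtree. The other children can still take either label, so the single $1$ can be placed in $\{1,2\}$ or in $\{3,4\}$.

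Take $n=\lceil\log_2(3QT+1)\rceil$, and build the test and the text together, with one adversary per episode. At the start of an episode, evaluate $\pi$ at its root. Fix a consistent labeling of this episode whose root label differs from $1\{\pi(\text{root})\le2\}$. The root is now wrong, and Nature follows the strategy above. Queries about later episodes are answered by their adversaries. The whole construction evaluates $\pi$ at most $3T$ times, so every adversary receives fewer than $2^n$ queries. The final test agrees with all the answers given. By \eqref{eq:gain}, its gap is at least $\lfloor T/n\rfloor$.

\paragraph{Part 2.} We use a branching variant of the centipede game \cite{rosenthal}. Let the tokens be $0,1,\bot$, and let $\delta=1/(2n)$. Take satisfiable formulas $\varphi_1,\dots,\varphi_m$, each described by at most $n$ bits and viewed as a function on $\{0,1\}^n$. Fix a witness for each, and let $T=mn$. For a string $x$ whose last token lies in episode $j$, let $v$ be its part in that episode, and define
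\[
u(xb)=\begin{cases}
0&\text{if $v$ contains $\bot$},\\
1\{b\ne\bot\}-\delta&\text{if }v\in\{0,1\}^{<n},\\
\varphi_j(v)-\delta&\text{if }v\in\{0,1\}^n.
\end{cases}
\]
Say that the model \emph{solves} episode $j$ if, run for $n$ steps from the start of the episode, it writes a witness for $\varphi_j$. In that case Nature copies it. Otherwise Nature gains at least $\delta$, as follows.

Suppose that the model's first token is a bit. Its run then reaches $\bot$ or a falsifying assignment. So the run contains a string of bits $v$ with $U(v\pi(v))=-\delta$. Nature copies the model up to $v$ and writes $\bot$, which gains $\delta$. It copies the model for the rest of the episode.

Suppose instead that the first token is $\bot$. Nature writes the witness $w$. Let $q_i=1\{\pi(w_{\le i})\ne\bot\}$ for $i<n$, and $q_n=1$. Step $i+1$ gains at least $q_{i+1}-\delta-q_i$. Since $q_0=0$, the total is at least $1-n\delta=\frac12\ge\delta$.

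If no episode is solved, the gap is at least $m\delta=T/(2n^2)$. For a suitable $m=\poly(n)$, this contradicts the assumed bound. So for every list of formulas, some episode $j$ is solved. Simulating the text up to the start of episode $j$ takes polynomial time and does not need the witness for $\varphi_j$.

We finish with the counting argument of \cite{kpt}. Let $W$ be any nonempty set of satisfiable formulas of this size, and draw the list independently and uniformly from $W$. Some index $j$ is solved with probability at least $1/m$. Hardwiring the best choice of the other formulas and their witnesses gives a circuit of size $\poly(n)$ that finds witnesses for a $1/m$ fraction of $W$. Remove these formulas and repeat. There are fewer than $2^{n+1}$ formulas, so $O(mn)$ circuits cover all the satisfiable ones. Witnesses can be checked, and hence $\mathsf{SAT}\in\mathsf{P/poly}$. \qed

\subsection{Proof of Proposition~\ref{prop:blocks}}

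Split the $N$ positions into $m$ blocks of length at most $L$. Call round $t$ \emph{inner} if positions $t,\dots,t+H-1$ lie in one block. At the start of a block, let $S$ be the sum of the errors $e_t$ over the inner rounds of earlier blocks, and let $g=\ip S{\Psi(\cdot)}$. Let $V_r(a)$ be the sum of $g_t(a)$ over the inner rounds $t\le r$ of the current block.

Define $\pi$ within the block by backward induction. Write $\hat a(x)$ for the string obtained by running $\pi$ from $x$ to the end of the block. For $|x|=r-1$, let $\pi(x)$ be a token $b$ maximizing $V_r(\hat a(xb))$. Then every text satisfies
\[
V_r(\hat a(y_{\le r}))\le V_r(\hat a(y_{<r}))=V_{r-1}(\hat a(y_{<r}))+1\{r\text{ is inner}\}\,g_r(\hat a(y_{<r})).
\]
Summing over the block shows that $\ip S{\sum e_t}\le0$, where the sum is over its inner rounds. Each block thus increases $\|S\|^2$ by at most $4GL^2$, and the inner rounds contribute at most $2L\sqrt{Gm}$ to the gap. There are at most $(H-1)m$ other rounds, and each contributes at most $2\sqrt G$. To evaluate $\pi(x)$, we repeat the backward induction for each block along $x$, which takes time $d^L\poly(N,L)$. \qed

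\end{document}
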